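# Faithful Gaussian Graphical Models Need Nearly Quadratically Many Covariance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many entries of the covariance matrix must be read to learn a connected, faithful Gaussian graphical model of bounded degree. It introduces a topological condition under which local couplings enforce faithfulness, and uses it to show that $\Omega(n^2/\log^{13}n)$ adaptive queries are necessary, even for approximate recovery of well-conditioned models.

## 1 Introduction

A Gaussian graphical model of bounded degree on $n$ variables has $O(n)$ parameters, but its covariance matrix has $n^2$ entries. In large problems, forming this matrix is already too expensive. Lugosi, Truszkowski, Velona and Zwiernik [10] therefore posed the problem of recovering the graph from a small, adaptively chosen fraction of the entries.

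They solved it with $n\operatorname{polylog}n$ queries for connected graphs of bounded degree and bounded treewidth. Their theorem assumes *genericity*, which prescribes the rank of every submatrix of the covariance. The customary assumption in structure learning is the weaker one of *faithfulness* [14], which says that the conditional independences of the model are exactly the separations of its graph. For connected, faithful models of bounded degree, the known bounds leave the query complexity anywhere between $n\log n$ and $n^2$.

There is good reason to expect a subquadratic answer. Under faithfulness every edge carries dependence between distant variables, so an edge cannot simply be hidden in one entry of the matrix. The analogous problem for shortest-path queries does have subquadratic algorithms on all connected graphs of bounded degree [9, 5].

In this paper we show that the answer is nevertheless $n^2$, up to logarithmic factors. We introduce the *Filling Condition*, which asks that all cycles of a graph be generated by local ones. Under this condition we build faithful models in which a public spanning subgraph accounts for all long-range covariance. The remaining edges pass on this dependence only when a nearby variable is conditioned on. We then embed the public subgraph at random, in such a way that finding some of the remaining edges gives almost no help in finding the others.

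## 2 Background

Let $X$ be a centred Gaussian vector indexed by a set $V$ of size $n$, with covariance $\Sigma\succ0$ and precision $K=\Sigma^{-1}$. Its graph $G$ joins distinct variables $a,b$ when $K_{ab}\ne0$. If $S\subset V$ and $R=V\setminus S$, the conditional covariance of $X_R$ given $X_S$ is $(K_{R,R})^{-1}$.

### 2.1 Covariance queries

A *covariance query* names a pair $(a,b)$ and returns $\Sigma_{ab}$ exactly. A learner may be randomised and adaptive, and we place no limit on its computation. The model was introduced in [10] and has since been used for property testing [7, 6]. Effective resistance queries [4] are a close relative.

Connectivity and a degree bound are both needed for efficient learning. Detecting a single edge among isolated variables takes $\Omega(n^2)$ queries, and learning trees of degree $d$ takes $\Omega(dn)$ [10].

### 2.2 Faithfulness and genericity

The model is *faithful* if, for all distinct $a,b$ and all $S\subseteq V\setminus\{a,b\}$,
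$$
\operatorname{Cov}(X_a,X_b\mid X_S)=0\iff S\text{ separates }a\text{ from }b\text{ in }G .
$$
The implication from right to left always holds.

Write $\operatorname{sep}(A,B)$ for the least size of a vertex set meeting every path from $A$ to $B$. This set may intersect $A$ and $B$. Sullivant, Talaska and Draisma [15] show that $\operatorname{rank}\Sigma_{A,B}\le\operatorname{sep}(A,B)$ for every model with graph $G$. The genericity assumption of [10] is that
$$
\operatorname{rank}\Sigma_{A,B}=\operatorname{sep}(A,B)\tag{1}
$$
for all $A,B$. Faithfulness is the case $A=S\cup\{a\}$, $B=S\cup\{b\}$.

### 2.3 Lower bounds

Without either assumption a quadratic lower bound is easy. Take a stationary Gaussian Markov chain and add a small number to $\Sigma_{ij}$ and $\Sigma_{ji}$ for two distant indices $i,j$. The precision changes only among $i$, $j$ and their neighbours, and the change can be detected only by querying this pair. However, the new model is unfaithful. It has an edge between $i+1$ and $j+1$, although these variables remain independent given $X_i$ and $X_{i+2}$.

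For faithful models of constant degree, the best lower bound we know is $\Omega(n\log n)$. It follows from the bound of Bastide and Groenland [2] for distance queries on trees, by taking $\Sigma_{ab}=2^{-\operatorname{dist}(a,b)}$.

## 3 Contributions of this paper

The algorithm of Lugosi *et al.* is nearly linear, but it relies on small treewidth and on Equation 1. The lower bound of Bastide and Groenland respects faithfulness, but it concerns trees and so cannot exceed nearly linear growth. Our main result closes the gap for faithful models.

**Theorem 1.** *There is an absolute constant $d_0$ such that for every $d\ge d_0$ there are $c,\kappa>0$ with the following property. For every sufficiently large $n$ there is a distribution over Gaussian models on $n$ variables, all of which satisfy:*

*(a) the graph is connected and has degree at most $d$, and the model is faithful;*

*(b) every row of $K-I$ has $\ell_1$ norm at most $1/2$, and $|K_{ab}|\ge\kappa$ on every edge;*

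*(c) Equation 1 holds whenever $\min(|A|,|B|)\le d/d_0$.*

*Any learner that makes at most $c\,n^2/\log^{13}n$ covariance queries and outputs at most $dn$ pairs omits at least a fraction $1/6000$ of the edges, with probability $1-o(1)$.*

Reading the whole matrix recovers the graph, so the theorem is tight up to the logarithmic factor.

By (b) the models are diagonally dominant and have condition number at most 3. They are statistically easy, since $O(\log n)$ full samples suffice when the degree and the minimum normalised edge strength are constants [12]. By (c) the lower bound survives if genericity is assumed for all submatrices up to an order proportional to the degree.

Section 4 constructs faithful models from any structure satisfying the Filling Condition. Section 5 constructs a random such structure and proves Theorem 1. It also shows that the query complexity of faithful models must grow almost linearly with treewidth.

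## 4 Filling argument

We group the variables into blocks, and first describe how the blocks are arranged.

**Definition 2 (Frame).** A *frame* consists of a finite set $W$ of *blocks*, a family of subsets of $W$ called *faces*, and a connected graph on $W$ called the *backbone*. Every backbone edge lies in a face. Each face has between 2 and 36 blocks, each block lies in at most 4 faces, and the backbone has degree at most 4. Two blocks are *adjacent* if they lie in a common face.

**Definition 3 (Filling Condition).** Let $\omega$ be a real function on the ordered pairs of blocks that lie in a common face, including pairs $(v,v)$. It is *locally additive* if $\omega(u,v)+\omega(v,w)=\omega(u,w)$ whenever $u,v,w$ lie in one face. The frame satisfies the *Filling Condition* if every locally additive $\omega$ has the form $\omega(u,v)=\psi(v)-\psi(u)$ for some $\psi:W\to\mathbb R$.

The link between locally generated cycles and the connectivity of separators is known from percolation theory, through the work of Babson and Benjamini [1] and Timár [16]. We combine this idea with the familiar fact that conditioning on a common effect couples its causes [13].

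Fix a small absolute constant $\varepsilon>0$, and let $\Lambda$ be the Laplacian of the backbone. Block $v$ holds the following *main variables*.

- A *carrier* $g_v$, where $g\sim\mathcal N(0,(I+\varepsilon\Lambda)^{-1})$.
- A *relay* $p_v$, where $p\sim\mathcal N(0,I)$ is independent of $g$.
- For each face containing $v$ and each ordered pair of distinct blocks $u,u'$ in that face, a *sensor* $\varepsilon(p_u-p_{u'})+\text{noise}$.
- For each backbone neighbour $u$ of $v$, a sensor $\varepsilon(g_u-p_u)+\text{noise}$.

All noises are independent standard normals. A block has at most $b_0=2+4\cdot36\cdot35+4$ main variables.

Each block also holds *spare variables*, which are independent of the main ones. These are its coordinates in $s\ge b_0$ independent copies of $g$, and possibly one further independent standard normal. Every block therefore has between $s$ and $3s$ variables.

Let $\xi_v$ list the variables of block $v$, with $p_v$ first, and let $J$ be the precision of $\xi$. The part of the quadratic form $\xi^\top J\xi$ that involves the main variables is
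$$
\sum_v(g_v^2+p_v^2)+\varepsilon\,g^\top\Lambda g+\sum_{\text{sensors }z}\big(z-\varepsilon\,\ell_z(g,p)\big)^2,\tag{2}
$$
where $\ell_z$ is the difference read by $z$. For distinct blocks $u,v$, the submatrix $J_{uv}$ vanishes unless they are adjacent. If they are adjacent, its entry at $(p_u,p_v)$ is negative.

The learner observes a mixture of the variables within each block. We choose invertible matrices $M_v$ and set
$$
X_v=M_v^{-1}\xi_v,\qquad K=M^\top JM,\qquad M=\operatorname{diag}(M_v).
$$
Let $G^*$ join two variables when their blocks are equal or adjacent. This graph is connected, has degree at most $144\cdot3s=432s$, and contains the graph of $K$.

To analyse conditioning, we mark each block as *open*, *pinched* or *shut*. A marking defines a graph $\Gamma$. Its vertices are $g_v$ and $p_v$ for each block that is not shut, and these two vertices are identified when $v$ is pinched. Among these vertices we join:

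1. $g_u$ and $g_v$, if $uv$ is a backbone edge;
2. $p_u$ and $p_v$, if some face contains $u$, $v$ and a block that is not open (possibly $u$ or $v$);
3. $g_u$ and $p_u$, if $u$ has a backbone neighbour that is not open.

**Proposition 4.** *Suppose the frame satisfies the Filling Condition. If $u$ and $v$ are joined by a sequence of adjacent blocks, none of them shut, then $g_u$ and $g_v$ are connected in $\Gamma$.*

*Proof.* If all blocks are open, this follows from rule 1. Otherwise call a block *anchored* if it, or one of its backbone neighbours, is not open. If $w$ is anchored and not shut, then $g_w$ and $p_w$ are equal or joined in $\Gamma$.

Follow a shortest backbone path from $u$ to an anchored block $u'$. No block on this path is shut, because an unanchored block is open and has only open backbone neighbours. Thus $g_u$ is connected to $p_{u'}$. Define $v'$ in the same way. It suffices to connect $p_{u'}$ to $p_{v'}$.

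For each block $w$ that is not shut, let $\beta(w)=1$ if $p_w$ is connected to $p_{u'}$, and $\beta(w)=0$ otherwise. Define
$$
\omega(w,w')=\begin{cases}\beta(w')-\beta(w)&\text{if neither block is shut,}\\0&\text{otherwise.}\end{cases}
$$
This is additive on a face with no shut block. On a face with a shut block, rule 2 makes $\beta$ constant where it is defined, so $\omega$ vanishes. The Filling Condition therefore gives $\psi$ with $\omega(w,w')=\psi(w')-\psi(w)$.

We claim that $\psi$ is constant on the anchored blocks. Since the backbone is connected, it is enough to consider two anchored blocks $w,w'$ joined by a backbone path with no anchored interior block.

If the path contains a shut block, then it is a single edge, and $\psi(w')-\psi(w)=\omega(w,w')=0$. Otherwise summing along the path gives $\psi(w')-\psi(w)=\beta(w')-\beta(w)$. This is zero because $p_w,g_w,g_{w'},p_{w'}$ are all connected. The claim follows.

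Finally, $u'$ and $v'$ are joined by adjacent blocks that are not shut. Summing along this sequence gives $\beta(v')-\beta(u')=\psi(v')-\psi(u')=0$. ∎

**Theorem 5 (Filling Argument).** *If the frame satisfies the Filling Condition, then for almost every block-diagonal $M$ the vector $X$ has graph $G^*$ and is faithful.*

*Proof.* Fix distinct variables $a,b\notin S$ that $S$ does not separate in $G^*$, and put $R=V\setminus S$. Their conditional covariance is non-zero exactly when
$$
P(M)=\det K_{R\setminus\{a\},\,R\setminus\{b\}}\neq0 .
$$
Following the usual approach to generic faithfulness [11], we show that the polynomial $P$ is not identically zero. This suffices because there are finitely many triples $(a,b,S)$. The case $R=\{a,b\}$ shows that every edge of $G^*$ is present.

Suppose first that $a,b$ lie in one block, and take any invertible $M$. If their conditional covariance vanishes, replace $X_b$ by $X_a+X_b$. This corresponds to another block-diagonal $M$, for which the conditional covariance is $\operatorname{Var}(X_a\mid X_S)>0$.

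Now suppose they lie in different blocks. The polynomial $P$ depends only on the columns of $M$ indexed by $R$. We choose these columns, and a marking, as follows. Let block $v$ have $f_v$ indices in $R$ and $b_v$ main variables.

- If $f_v=0$, the block is shut.
- If $0<f_v<b_v$, it is pinched. One column is the sum of the unit vectors of $g_v$ and $p_v$. The others are unit vectors of distinct spare variables, which is possible because $s\ge b_0$.
- If $f_v\ge b_v$, it is open. Its columns are the unit vectors of all main variables and of $f_v-b_v$ spare variables.

In the blocks of $a$ and $b$, we give these indices the column that involves the carrier. The chosen columns are linearly independent, so $K_{R,R}\succ0$.

In the quadratic form of $K_{R,R}$ the spare variables decouple from the rest. The remaining part is Equation 2, with all variables of shut blocks set to zero, all sensors of pinched blocks set to zero, and $g_v=p_v$ in pinched blocks. Each sensor of an open block occurs in exactly one square, so integrating it out removes that square.

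What is left is a positive definite form on the vertices of $\Gamma$. It is a positive combination of squares of variables and squares of differences, and the differences that occur are the edges of $\Gamma$. Its matrix can be written as $\mu I-B$, where $B$ is entrywise non-negative, is positive on the edges of $\Gamma$, and has spectral radius less than $\mu$.

The Neumann series shows that the inverse is positive on every pair connected in $\Gamma$. By Proposition 4, $\big((K_{R,R})^{-1}\big)_{ab}>0$. Hence $P\not\equiv0$. ∎

### 4.1 Conditioning and the choice of mixture

The mixture must reveal nothing about the frame, so we need one choice of $M$ that works for many frames.

**Proposition 6.** *Consider finitely many frames on $W$ that satisfy the Filling Condition and give the same block sizes. There is a single $M$ such that each resulting model has graph $G^*$, is faithful, satisfies Theorem 1(b) with $\kappa$ depending only on $s$, and satisfies Equation 1 whenever $\min(|A|,|B|)\le s$.*

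*Proof.* We first show that almost every $M$ makes all minors of $\Sigma$ of order at most $s$ non-zero. Such a minor is a polynomial in the entries of the matrices $M_v^{-1}$.

Match its rows with its columns, pairing each common index with itself. For each variable in the $i$-th pair, specialise its row of $M^{-1}$ to select the $i$-th spare copy of $g$ in its block. The submatrix becomes diagonal. Its diagonal is positive, because $(I+\varepsilon\Lambda)^{-1}$ is entrywise positive. The polynomial is therefore non-zero. Since $\operatorname{rank}\Sigma_{A,B}\le\operatorname{sep}(A,B)\le\min(|A|,|B|)$, the stated cases of Equation 1 follow.

Each variable occurs in a bounded number of terms of the quadratic form of $J$. For a small absolute $\varepsilon$, the rows of $J-I$ thus have $\ell_1$ norm at most $1/4$.

The submatrices $J_{uv}$ for equal or adjacent blocks belong to a finite set that depends only on $s$, and each has a non-zero first entry. We may therefore choose one matrix $M^0$ for each block size, arbitrarily close to the identity, such that all entries of all the products $(M_u^0)^\top J_{uv}M_v^0$ are non-zero. Indeed, each entry is a non-zero polynomial in these matrices, even when $M_u^0=M_v^0$.

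Property (b) then holds whenever each $M_v$ lies in a small neighbourhood of $M_v^0$, with both the neighbourhood and $\kappa$ depending only on $s$. Choose $M$ there, outside the finitely many null sets given by Theorem 5 and by the minors. ∎

## 5 Hidden routing

We now keep the faces fixed and lay the backbone over them at random. The backbone consists of *sheets* joined by *strands*. The sheets are placed by a random permutation, and each strand runs from one sheet to the next through a long random switching network.

Following a strand requires knowing the sheets that it passes, and these are themselves in unknown places. The analysis shows that this circularity persists until the learner has made nearly quadratically many queries.

Let $k$ be large, and set
$$
\Omega=\mathbb Z_3^k,\quad N=3^k,\quad \lambda=2k-3,\quad L=C_2k^3,\quad T=L\lambda+2,
$$
where the integer constant $C_2$ is chosen below. Let $e_1,\dots,e_k$ be the basis vectors of $\Omega$. Any $e_i$ whose index is undefined or outside this range is read as zero.

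Each $t\in\{1,\dots,T\}$ has a direction $c(t)$. We set $c(1)=c(T)=k$. With $t_i=1+i\lambda$, *stage* $i\in\{1,\dots,L\}$ consists of the values $t_{i-1}<t\le t_i$. In each stage the directions are $1,2,\dots,k-1,\dots,2,1$.

Consider the grid of points $(r,t)$ with $0\le r\le k+1$ and $0\le t\le T$. For $0\le r\le k$ and $1\le t\le T$, the *cell* $(r,t)$ has corners $\{r,r+1\}\times\{t-1,t\}$ and direction space $U_{r,t}=\operatorname{span}(e_r,e_{c(t)})$.

A *site* is a triple $(x,r,t)$ with $x\in\Omega$. The faces are the sets of sites
$$
(x+U_{r,t})\times\{r,r+1\}\times\{t-1,t\}.
$$
Each face has at most 36 sites, and each site lies in at most 4 faces.

**Proposition 7.** *These faces satisfy the Filling Condition.*

*Proof.* Let $\omega$ be locally additive. For fixed $x$ the sites form a rectangular grid, each unit square of which lies in a face. Summing $\omega$ along grid paths gives a potential on this grid. After subtracting these potentials, we may assume that $\omega$ vanishes on pairs with the same $x$. Within the faces of a given cell, $\omega$ then depends only on the two elements of $\Omega$, and not on the corners.

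Suppose $x'-x$ is a multiple of $e_i$. Two cells that have a common corner, and whose direction spaces contain $e_i$, give the same value to $(x,x')$. The cells whose direction spaces contain $e_i$ form one full row and some full columns, so they are connected. They therefore give a common value $\eta(x,x')$.

The function $\eta$ is additive on each coordinate line. It also sums to zero around each coordinate rectangle, because every pair of directions occurs in some cell.

Let $x^{(l)}$ be $x$ with the coordinates after $l$ set to zero, and put $\chi(x)=\sum_{l=1}^k\eta(x^{(l-1)},x^{(l)})$. If $x,x'$ differ only in coordinate $i$, the line and rectangle identities give
$$
\chi(x')-\chi(x)=\eta(x^{(i)},x'^{(i)})+\sum_{l>i}\Big[\eta(x^{(l)},x'^{(l)})-\eta(x^{(l-1)},x'^{(l-1)})\Big]=\eta(x,x').
$$
Any two elements of $\Omega$ in a face are joined by at most two coordinate moves inside that face. Thus $\chi$ is a potential for $\omega$. ∎

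To route the strands we use the Beneš decomposition [3]. It states that every permutation of $\mathbb Z_3^{k-1}$ is a product of $\lambda$ permutations, each changing a single coordinate, in the order $1,2,\dots,k-1,\dots,2,1$.

To recall the proof, view a permutation of $\mathbb Z_3\times Y$ as a 3-regular bipartite multigraph on two copies of $Y$, and colour its edges properly with three colours. Change the first coordinate of each point to its colour, permute $Y$ recursively within each colour, and then set the first coordinate to its target value. We fix one decomposition for each permutation. A permutation of $\Omega$ that preserves the last coordinate is decomposed separately for each value of that coordinate.

Choose the following bijections $\mathbb Z_N\to\Omega$ independently and uniformly:

- $\pi_0$, subject to the last coordinate of $\pi_0(j)$ being $j\bmod3$;
- $\rho_1,\dots,\rho_{L-1}$, subject to the last coordinate of $\rho_i(j)$ being $(j-1)\bmod3$.

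Put $\rho_0(j)=\pi_0(j)-e_k$ and $\rho_L(j)=\pi_0(j+1)+e_k$. Each permutation $\theta_i=\rho_i\circ\rho_{i-1}^{-1}$ preserves the last coordinate.

Set $\pi_1=\rho_0$. For $t$ in stage $i$, let $\pi_t$ be $\rho_{i-1}$ followed by the first $t-t_{i-1}$ steps of the decomposition of $\theta_i$. Finally set $\pi_T(j)=\pi_0(j+1)$. Every $\pi_t$ is a bijection, and
$$
\pi_t(j)-\pi_{t-1}(j)\in\operatorname{span}(e_{c(t)}).\tag{3}
$$

The blocks carry public labels $(j,r,t)$, where $j\in\mathbb Z_N$ and $(r,t)$ is a grid point.

- *Sheet* $j$ consists of the blocks $(j,r,t)$ with $r\ge1$, placed at the sites $(\pi_0(j),r,t)$.
- *Strand* $j$ consists of the blocks $(j,0,t)$, placed at the sites $(\pi_t(j),0,t)$.

This places exactly one block at each site. The backbone consists of the grid edges within each sheet and each strand, together with the edges from $(j,0,0)$ to $(j,1,0)$ and from $(j,0,T)$ to $(j+1,1,T)$.

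As a graph on labels, the backbone is connected and does not depend on the random choices. By Equation 3 each of its edges lies in a face. We therefore have a random frame satisfying the Filling Condition.

### 5.1 Reduction to equality questions

We must also label the sensors in a way that reveals nothing. Each sheet or strand has a position $x(t)$ in column $t$, equal to $\pi_0(j)$ for sheet $j$ and to $\pi_t(j)$ for strand $j$. Relative to this sheet or strand, give the site $(x(t)+\delta,r,t)$ the *name* $(\delta,r,t)$.

By Equation 3, the face of a given cell that contains a given block consists exactly of the names with $\delta$ in the cell's direction space and $(r,t)$ among its corners. The block itself and its backbone neighbours have names with $\delta=0$.

We index sensors of the first kind by their cell and ordered pair of names, and sensors of the second kind by their backbone neighbour. These index sets do not depend on the random choices. We then fix one $M$ for all outcomes, using Proposition 6.

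Define
$$
D_{r,t}=\operatorname{span}(e_{r-1},e_r,e_{c(t)},e_{c(t+1)}),\qquad D=\bigcup_{r,t}D_{r,t}.
$$
There are $O(k)$ distinct pairs $(c(t),c(t+1))$, so $|D|=O(k^2)$. Also $|D_{1,t}|\le27$.

**Definition 8 (Question).** A *question* asks whether one of the following equalities holds:

1. $\pi_0(j)-\pi_0(j')=\delta$, where $j'\ne j$ and $\delta\in D$;
2. $\pi_t(j)-\pi_t(j')=\delta$, where $j'\ne j$, $2\le t\le T-2$ and $\delta\in D_{1,t}$;
3. $\pi_t(j)-\pi_0(j')=\delta$, where $j'\notin\{j,j+1\}$, $2\le t\le T-2$ and $\delta\in D_{1,t}$.

The question *mentions* the indices $j$ and $j'$. A question of type 2 or 3 *belongs to* column $t$ and to the stage containing $t$.

**Proposition 9.** *A covariance query can be answered using at most 729 questions. If it concerns adjacent blocks of distinct sheets $j,j'$, then one of these questions is true and mentions $j$ and $j'$.*

*Proof.* Each $\xi_v$ is a fixed linear function of the carriers, the spare variables, its own noises, and the relays at its named sites. The law of the carriers and spare variables is public. Hence the covariance between two blocks is determined by which of their names refer to the same site.

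Let their positions be $x(\cdot)$ and $x'(\cdot)$. Names $(\delta,r,t)$ and $(\delta',r,t)$ refer to the same site exactly when $x(t)-x'(t)=\delta'-\delta$, and this difference of offsets lies in $D_{r,t}$. There are at most 9 relevant grid points, with at most 81 differences at each. If a strand is involved, then $r\le1$ and the difference lies in $D_{1,t}$.

It remains to check that each of these equalities is a question or has a fixed answer.

- Within one sheet or one strand, the answer is fixed.
- Between two sheets, it is a question of type 1.
- For $t\in\{0,1,T-1,T\}$, the position of strand $j$ differs from $\pi_0(j)$ or $\pi_0(j+1)$ by a known multiple of $e_k\in D_{r,t}$. The equality is fixed or of type 1.
- For $2\le t\le T-2$, the vectors in $D_{1,t}$ have last coordinate zero. The position of strand $j$ has last coordinate $j-1$, so the equality is false against sheets $j$ and $j+1$. The remaining cases are of types 2 and 3.

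For the last assertion, two adjacent blocks both have names for every site of their common face. ∎

### 5.2 Bounding the number of true answers

Put
$$
m=8\Big\lfloor\frac{N}{2000L}\Big\rfloor,\qquad Q=\Big\lfloor\frac{mN}{400}\Big\rfloor .
$$
We first show that a small set of indices supports few true questions. It is essential that the bound per index does not grow with the number of stages.

**Proposition 10.** *There is an absolute constant $C_1$, independent of $C_2$, such that the following holds with probability $1-o(1)$. For every $Y\subset\mathbb Z_N$ of size at most $m$, at most $C_1k^2m$ true questions mention only indices in $Y$.*

*Proof.* We may take $|Y|=m$. Given the type, the column, $j$ and $\delta$, at most one $j'$ makes a question true. Type 1 therefore contributes at most $|D|m$ true questions. Stages 1 and $L$ together contribute at most $108\lambda m$.

Divide the columns of the other stages into $2\lambda$ groups according to $t\bmod2\lambda$. For $t$ in stage $i$ with $1<i<L$, the bijection $\pi_t$ is a function of $\rho_{i-1}$ and $\rho_i$. It is uniform subject to the last-coordinate constraint, because $\theta_i$ is independent of $\rho_{i-1}$. Columns in one group lie in distinct stages of the same parity. Their bijections are thus independent of each other and of $\pi_0$.

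Fix $Y$ and a group. Expose $\pi_0$, and then expose the values $\pi_t(j)$ one at a time, for $t$ in the group and $j\in Y$. Call a value a *hit* if it differs by an element of $D_{1,t}$ from a point of $\pi_0(Y)$ or from an earlier value in the same column.

There are at most $mL$ exposures. Each is a hit with conditional probability at most
$$
\frac{54m}{N/3-m}\le\frac{216m}{N}\le\frac1L .
$$
The probability of at least $3km$ hits is therefore at most
$$
\binom{mL}{3km}L^{-3km}\le\Big(\frac{e}{3k}\Big)^{3km}\le2^{-3km}.
$$
There are at most $N^m\le2^{2km}$ sets $Y$. With probability at least $1-2\lambda\,2^{-km}$, every set and every group have fewer than $3km$ hits.

Each true question within $Y$ that belongs to a column of the group can be charged to a hit, and each hit is charged at most $3\cdot27$ times. The total number of true questions is at most
$$
|D|m+108\lambda m+2\lambda\cdot81\cdot3km=O(k^2m).\qquad∎
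$$

We now fix $C_2\ge32C_1$. A learner that has found few true answers has found very few in some stage. We supply those answers as advice and reveal the switching in all other stages. This removes the link between consecutive sheets, and leaves a search in a uniform permutation. The counting is in the style of the compression argument of Gennaro and Trevisan [8].

**Theorem 11.** *For any adaptive strategy that asks at most $Q$ questions, the probability that its true questions mention at least $m-1$ indices is $o(1)$, uniformly over strategies.*

*Proof.* We may assume that the strategy is deterministic and never repeats a question. Stop it as soon as its true questions mention at least $m-1$ indices, and call this *success*. They then mention at most $m$ indices.

On the event of Proposition 10, a successful run has a stage $i$ containing at most
$$
a=\frac{m}{32k}\ \ge\ \frac{C_1k^2m}{L}
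$$
of its true questions. Let $Z\subseteq\{1,\dots,Q\}$ be the set of times at which these are asked. The number of possible pairs $(i,Z)$ is at most
$$
L(Q+1)^a\le LN^{2a}\le L\,2^{m/8}.\tag{4}
$$

*Removing one stage.* Fix $(i,Z)$. Define a modified run in which a question belonging to stage $i$ is answered "true" exactly when its time lies in $Z$. All other questions are called *ordinary* and are answered correctly. For the right pair $(i,Z)$, the modified run is the actual run.

Condition on all $\theta_l$ with $l\ne i$. The bijection $\pi_0$ is still uniform subject to its last-coordinate constraint. To see this, note that $\pi_0$ determines $\rho_0$ and $\rho_L$. The given $\theta_l$ then determine $\rho_1,\dots,\rho_{i-1}$ forwards and $\rho_i,\dots,\rho_{L-1}$ backwards. Thus the original choices correspond bijectively to arbitrary choices of $\pi_0$ and of permutations $(\theta_l)_{l\ne i}$ preserving the last coordinate.

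Before stage $i$, the position $\pi_t(j)$ is now a known injective function of $\pi_0(j)$. After stage $i$, it is a known injective function of $\pi_0(j+1)$. Every ordinary question therefore has the form
$$
f(\pi_0(u))=f'(\pi_0(u')),\tag{5}
$$
with $f,f'$ known and injective. The restrictions on $j'$ in Definition 8 ensure that $u\ne u'$. We call $u,u'$ the *arguments* of the question. A true ordinary question is *fresh* if one of its arguments has not occurred in an earlier true ordinary question.

In a successful run with the right $(i,Z)$, the true ordinary questions mention at least $m-1-2a\ge m/2$ indices. A mention of $j$ gives the argument $j$ or $j+1$, so there are at least $m/4$ distinct arguments. Hence there are at least $h=m/8$ fresh questions.

*Counting fresh questions.* Fix the times of the first $h$ fresh questions, and simulate the modified run up to the last of these times as follows.

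- At each designated time, expose $\pi_0$ on both arguments. Abort unless the question is ordinary, has a previously unexposed argument, and is true.
- At other times, answer an ordinary question correctly if both arguments are exposed. Otherwise answer "false" without exposing anything.

If the designated times are right, this simulation agrees with the modified run and does not abort.

The simulation depends on $\pi_0$ only through the exposed values. Given one argument, Equation 5 allows at most one value of $\pi_0$ at the other. Each designated question is therefore passed with conditional probability at most $1/(N/3-2h)\le4/N$. A union bound over the times shows that the modified run has at least $h$ fresh questions with probability at most
$$
\binom Qh\Big(\frac4N\Big)^h\le\Big(\frac{4eQ}{hN}\Big)^h\le\Big(\frac{32e}{400}\Big)^h\le4^{-m/8}.
$$
By Equation 4, the probability of success together with the event of Proposition 10 is at most $L\,2^{-m/8}=o(1)$. ∎

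*Proof of Theorem 1.* We first match the number of variables. The number of blocks is
$$
|W_k|=N(k+2)(T+1)=\Theta(Nk^5),
$$
and $|W_k|\le4|W_{k-1}|$ for large $k$. Let $n_k\le b_0|W_k|$ be the total number of main variables, and put $s_0=\lfloor d/432\rfloor$.

Take the least $k$ with $n_k+s_0|W_k|\ge n$, and set $s=\lfloor(n-n_k)/|W_k|\rfloor$. Then $s_0/4-b_0-1\le s\le s_0$. For a sufficiently large absolute $d_0$, this gives $s\ge\max(b_0,d/d_0)$. The optional extra spare variables bring the total to exactly $n$. Propositions 6 and 7 now give (a), (b) and (c).

Since $d$ is fixed, $n=\Theta(Nk^5)$, and
$$
Q=\Theta(N^2/k^3)=\Theta(n^2/\log^{13}n).
$$
Run the learner, and then query every pair that it outputs. For small $c$ and large $n$, Proposition 9 turns this into a strategy with at most $Q$ questions. By Theorem 11, with probability $1-o(1)$ its true questions mention fewer than $m\le N/2$ indices.

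If $j$ is not mentioned by a true question, then by Proposition 9 the learner has output no edge between sheet $j$ and another sheet. The sheets with such indices contain at least $|W_k|/4$ blocks, and each of these is adjacent to a block of another sheet. The learner therefore omits at least $|W_k|s^2/8$ edges.

The graph has at most $\tfrac12|W_k|\cdot144\cdot9s^2$ edges, so the omitted fraction is at least $1/5184$. ∎

### 5.3 Connection to treewidth and local measurements

The upper bound of Lugosi *et al.* [10] depends on the treewidth. For faithful models, such a dependence cannot be avoided.

**Corollary 12.** *Fix $d\ge d_0$. For all sufficiently large $w$ and all $q\ge1$, there is $n=\Theta(qw)$ for which recovering connected faithful models on $n$ variables, of degree at most $d$ and treewidth at most $w$, with probability at least $1/2$, requires $\Omega(nw/\log^{13}w)$ queries.*

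*Proof.* Take $q$ independent copies of the frame used for $\lfloor w/3\rfloor$ variables. Join the blocks $(0,k+1,0)$ of consecutive copies by two-element faces that are also backbone edges. These are corner blocks, so the bounds in Definition 2 still hold. The Filling Condition holds because the potential on each copy can be shifted by a constant. Choose $M$ by Proposition 6.

Each copy gains at most six variables. Taking consecutive pairs of copies as bags shows that the treewidth is at most $w$. The new sensors read only the carriers and relays of the linking blocks. Hence each query still reduces to a bounded number of questions, each about a single copy.

Let $Q$ be the budget of Theorem 11 for one copy. Suppose the learner succeeds with probability at least $1/2$ and uses at most $qQ/4$ questions, including those needed to query its output. A correct output yields true questions mentioning every index of every copy.

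For a uniformly chosen copy, with probability at least $1/4$ the learner succeeds and asks at most $Q$ questions about that copy. Simulating the other copies gives a strategy that contradicts Theorem 11. Querying the output costs only $O(qw)=o(qQ)$ questions, so the learner needs $\Omega(qQ)$ queries. ∎

The theorem also applies to procedures that examine several variables at once. The joint law of $\ell$ variables is determined by at most $\ell^2$ covariances. Any procedure that accesses the model only through marginals on at most $\ell$ variables therefore needs $\Omega(n^2/(\ell^2\log^{13}n))$ of them, even if each marginal is given exactly. This covers partial correlation tests with small conditioning sets, as well as regressions and likelihood fits on small subsets.

## 6 Conclusion

We showed that learning connected, faithful Gaussian graphical models of bounded degree takes $n^2$ covariance queries, up to logarithmic factors. Good conditioning, strong edges and genericity of small submatrices do not change this. The Filling Condition explains why: an edge can be essential to the conditional independence structure of a model while affecting only a few entries of its covariance.

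Our constant $d_0$ is large, and we have not optimised it or the logarithmic exponent. The theorem makes no claim about models that satisfy Equation 1 at every order, or about models whose partial correlations are all non-negative. Finding the least degree at which the lower bound holds, and matching Corollary 12 with an algorithm, are natural next questions.
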